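\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\epsilon}
\newcommand{\In}{\operatorname{in}}
\newcommand{\Out}{\operatorname{out}}

\begin{document}
\title{Follow the Flow:\\ A Short Proof for Computing the Limit of a Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Computing the Limit of a Game}
\institute{}
\maketitle

\begin{abstract}
In 2024, Hakim, Milionis, Papadimitriou and Piliouras showed how to compute
the limit distribution over the sink equilibria of a game, from any prior on
pure profiles, in time $O(|E|^{4/3})$, where $E$ is the edge set of the
response graph. The difficulty lies in the ties, which are crossed with a
vanishing probability $\eps$. We give a short proof of their theorem.
Correctness follows from one invariant, satisfied by the expected number of
traversals of each edge. The time bound follows from one depth-first search,
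which replaces their data structure for incremental strongly connected
components. The only tool beyond textbook material is the solver for ordinary
Markov chains, which we call on the same linear systems and charge in the same
way as they do. We also account separately for the solver's numerical error.

\keywords{Sink Equilibria \and Perturbed Markov Chains \and Depth-First Search.}
\end{abstract}

\section{Introduction}

Game dynamics cannot in general be made to converge to Nash equilibria
\cite{MPPS}. Papadimitriou and Piliouras \cite{PP} proposed to describe a game
by where its dynamics do lead, that is, by a map from a prior distribution of
play to a limit distribution. For priors on pure profiles this map is given by
a Markov chain. Players take improving deviations with constant probability and
indifferent deviations with probability $\eps$, and one asks which sink
equilibrium absorbs the play as $\eps\to0$.

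Hakim, Milionis, Papadimitriou and Piliouras \cite{HMPP} showed that this limit
can be computed in time $O(|E|^{4/3})$. Their algorithm looks for a
\emph{pseudosink}, a strongly connected set that can be left only through ties.
It collapses this set to one node, gives its exits constant probabilities, and
repeats. A proof of their theorem has to answer two questions.

\begin{quote}
\emph{Question 1: Why do the collapses, nested to any depth, preserve the limit?}
\end{quote}
\begin{quote}
\emph{Question 2: How can all pseudosinks be found quickly, when each collapse
may create another?}
\end{quote}

In \cite{HMPP} the first is answered through convergence rates of periodic
chains, a decomposition of all paths by their visits to the pseudosink, and an
auxiliary chain that disposes of the remaining ties. The second is answered by
the incremental algorithm for strongly connected components (SCCs) of Chen et
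al.\ \cite{CKLMP}, which rests on interior point methods and dynamic graph data
structures. We keep the collapse operation of \cite{HMPP} and answer both
questions by elementary means.

\subsection*{Our contributions}
\begin{itemize}
\item We prove correctness by following a single flow, the expected number of
traversals of each edge in the \emph{original} chain. Flow conservation survives
contraction exactly. It also forces the flow inside a pseudosink to be
asymptotically stationary, which is all that a collapse requires
(Lemmas~\ref{lem:collapse} and~\ref{lem:final}).
\item We find all pseudosinks with one depth-first search
(Lemma~\ref{lem:search}). The search gets stuck only at a pseudosink, and the
collapse gives it fresh edges at exactly that place. No edge is scanned twice.
\end{itemize}
The proof is complete at the end of Section~\ref{sec:algo}.
Section~\ref{sec:fine} treats two matters that the statement in \cite{HMPP}
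leaves implicit, the size of the output and its accuracy.

\subsection*{Related work}

{\bf Sink equilibria.} The concept is due to Goemans, Mirrokni and Vetta
\cite{GMV}. Biggar and Shames \cite{BS} related it to the limit behavior of the
replicator dynamics, and Biggar and Papadimitriou \cite{BP} showed that the
correspondence is not exact. We are concerned only with the Markov chain.

{\bf Perturbed Markov chains.} Aggregating an almost closed class according to
its stationary distribution goes back to Simon and Ando \cite{SA}, and summing
balance equations over a class is a standard step in that theory \cite{Meyer}.
Algorithms for limiting stationary distributions appear in \cite{HH,WG,BL}.
Betz and Le Roux \cite{BL} also compute limit hitting probabilities, through
escape probabilities and a sequence of effective chains. The step $x\to\pi$ in
our Lemma~\ref{lem:collapse} is an analogue of their Lemma~3.2. Utke and
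Schmidt-Kraepelin \cite{US} compute limit hitting probabilities when the weights
are arbitrary powers of $\eps$. They use the same kind of nested sets, and argue
through Fulkerson's duality for branchings, the matrix tree theorem and the
Markov chain tree theorem. These works allow more general perturbations than we
do. To our knowledge none of them gives an almost linear time bound.

{\bf Graph search.} Our search is the path-based SCC algorithm, as presented by
Gabow \cite{Gabow}, with different rules at a dead end and at a finished node.
Growing a path and contracting at its tip is also how Gabow, Galil, Spencer and
Tarjan \cite{GGST} implement Edmonds' branching algorithm. Gan and Cameron
\cite{GC} apply Edmonds' contractions to metastable chains.

\section{Preliminaries}\label{sec:prelim}

Let $G$ be a game in normal form. Its \emph{response graph} has a node for each
pure profile, and an edge $(u,v)$ whenever a single player can move from $u$ to
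$v$ without losing utility. Let $E$ be the edge set, $m=|E|$, and $n$ the number
of nodes. The graph is weakly connected, so $n\le m+1$. The \emph{sink
equilibria} are the SCCs that no edge leaves.

An edge $e$ is \emph{regular} if the player gains. We then put $k_e=0$ and take
its \emph{coefficient} $c_e$ proportional to the gain, scaled so that these
coefficients sum to one over the regular edges with the same tail. A tie is an
\emph{$\eps$-edge}, with $k_e=1$ and $c_e=1$. The \emph{Conley-Markov chain}
CMC$(G)$ follows $e$ with probability
\begin{equation}\label{eq:p}
p_e=\eps^{k_e}\,(c_e+o(1)),
\end{equation}
and stays in place with any remaining probability. The $o(1)$ term allows for
normalization. In this and all other estimates in $\eps$, the graph is fixed and
$\eps\to0$. We never use the fact that ties have coefficient one, so the proof
applies to all the $\eps$-Markov chains of \cite{HMPP}.

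For a prior $\mu$ on the nodes and a sink equilibrium $S$, let $h_{\mu S}(\eps)$
be the probability that the chain started from $\mu$ reaches $S$. The
\emph{limit hitting probability} is $h_{\mu S}=\lim_{\eps\to0}h_{\mu S}(\eps)$;
our proof will show that it exists. We write $h_{iS}$ when $\mu$ is concentrated
on the node $i$.

\paragraph{Ordinary chains.} We use two textbook facts about finite chains. An
irreducible chain has a unique stationary distribution, and it is positive. If
every state can reach an absorbing state, and $Q$ is the transition matrix
restricted to the other states, then $I-Q$ is invertible and $\mu(I-Q)^{-1}$
lists the expected numbers of steps spent at those states.

Thus a stationary distribution costs one linear system. So do the hitting
probabilities from one prior to all absorbing states, or from all states to one
absorbing state. As in \cite{HMPP}, we count arithmetic operations, solve these
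systems with the directed Laplacian solver of Cohen et al.\ \cite{Cohen}, and
charge $O(s^{1+\delta})$ for a chain with $s$ edges, where $\delta>0$ is any
constant. This convention treats the solver as exact, and suppresses its
polylogarithmic dependence on accuracy and conditioning.
Proposition~\ref{prop:error} does without the convention.

\section{A One-Pass Algorithm for the Hitting Probabilities}\label{sec:algo}

We prove the main theorem of \cite{HMPP}.

\begin{theorem}\label{thm:main}
The limit hitting probabilities of CMC$(G)$ are computable in time
$O(|E|^{1+\delta})$ for every $\delta>0$, and in particular in time
$O(|E|^{4/3})$. Precisely, within this time one can construct an ordinary
absorbing chain with at most $|E|$ edges, and a map from profiles to its states,
such that every $h_{iS}$ is the probability of hitting $S$ from the image of
$i$. Within the same time one can list $(h_{\mu S})_S$ for any given prior
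$\mu$, or $(h_{iS})_i$ for any given sink equilibrium $S$.
\end{theorem}

Listing the table $(h_{iS})$ for all pairs takes one linear system per sink,
with this algorithm or with that of \cite{HMPP}. No algorithm can always list it
in time $O(|E|^{4/3})$, because it may be too large
(Proposition~\ref{prop:table}).

\subsection{Outline of the Algorithm}
\begin{enumerate}
\item Find the sink equilibria in linear time \cite{Tarjan}. Contract each to a
single node, called a \emph{sink}, and delete its internal edges.
\item Search along regular edges, collapsing a pseudosink whenever the search
is stuck, until every node has a regular path to a sink.
\item Drop the remaining $\eps$-edges and compute the hitting probabilities of
the resulting ordinary chain.
\end{enumerate}

\subsection{Definitions}

After Step 1 the algorithm maintains a loopless directed multigraph $H$. Every
node of $H$ can reach a sink, and the coefficients of the regular edges out of a
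node sum to at most one. Edges keep their identities under contraction, and
parallel edges are not merged. We write $\In(P)$ and $\Out(P)$ for the edges
entering and leaving a node or a set of nodes $P$.

\begin{definition}
\textbf{Regular chain:} The regular chain of $H$ follows each regular edge $e$
with probability $c_e$, and otherwise stays in place.
\end{definition}

The next two notions come from \cite{HMPP}.

\begin{definition}
\textbf{Pseudosink:} A nonempty set $P$ of non-sink nodes is a pseudosink if it
is strongly connected by regular edges and no regular edge leaves it.
\end{definition}

A pseudosink may be a single node. The regular chain is irreducible on $P$, and
its stationary distribution $\pi$ there is the unique distribution with
\begin{equation}\label{eq:balance}
\pi_v\sum_{e=(v,w)}c_e=\sum_{e=(u,v)}\pi_u c_e\qquad(v\in P),
\end{equation}
where the sums run over the regular edges inside $P$.

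\begin{definition}
\textbf{Collapse:} To collapse $P$, contract it to one node and delete its
internal edges. Then \emph{promote} each $e=(v,w)\in\Out(P)$ to a regular edge
with coefficient $\pi_vc_e/Z$, where $Z=\sum_{e=(v,w)\in\Out(P)}\pi_vc_e$.
\end{definition}

Here $Z>0$ because $P$ can reach a sink. A collapse preserves the properties of
$H$ listed above.

\subsection{Algorithm Correctness}

\subsubsection{Progress of the Search}

In Step 2 each node is \emph{new}, \emph{active} or \emph{safe}. Initially the
sinks are safe and the other nodes are new. The active nodes are partitioned
into a stack of \emph{groups} $C_1,\dots,C_r$, with $C_r$ on top. Until all
nodes are safe, we apply the first of these rules that is applicable.
\begin{enumerate}
\item[(a)] If the stack is empty, push $\{v\}$ for some new node $v$.
\item[(b)] If an unscanned regular edge has its tail in $C_r$, scan it, and let
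$v$ be its head.
  \begin{itemize}
  \item If $v$ is new, push $\{v\}$.
  \item If $v\in C_j$, merge $C_j,\dots,C_r$ into one group. (This does not
  change $H$.)
  \item If $v$ is safe, declare all active nodes safe and empty the stack.
  \end{itemize}
\item[(c)] Collapse $C_r$. The resulting node forms the top group.
\end{enumerate}

\begin{lemma}\label{lem:search}
Every set collapsed by the search is a pseudosink. The search stops after at
most $n+2m$ rule applications, and then every node has a regular path to a sink.
\end{lemma}
\begin{proof}
We maintain three invariants:
\begin{enumerate}
\item[(i)] each group is strongly connected by the regular edges inside it;
\item[(ii)] the scanned edges that leave groups are exactly one edge from $C_j$
to $C_{j+1}$ for each $j<r$;
\item[(iii)] each safe node has a regular path through safe nodes to a sink.
\end{enumerate}
A push preserves them, since no edge out of a new node has been scanned. A merge
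preserves them, since the scanned edge closes a cycle through $C_j,\dots,C_r$.
If the head $v$ is safe, then by (i) and (ii) every active node has a regular
path through active nodes to $v$, so (iii) persists.

When (c) applies, every regular edge with its tail in $C_r$ has been scanned, and
by (ii) none of them leaves $C_r$. By (i), $C_r$ is a pseudosink. The collapse
turns it into one node whose outgoing edges are all unscanned, so the invariants
persist.

Rule (a) uses up a new node, (b) scans an edge, and (c) promotes at least one
edge. No edge is scanned twice or promoted twice, which gives the bound. The
last claim is (iii).\qed
\end{proof}

\subsubsection{Collapsing a Pseudosink}

Fix a prior $\mu$. Hitting probabilities are linear in $\mu$, so we may assume
that $\mu$ is positive everywhere. When nodes are contracted we add their
masses.

For each edge $e$ that survives Step 1, let $f_e=f_e(\eps)\ge0$ be the expected
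number of times that the original chain, started from $\mu$, traverses $e$.
\emph{These numbers stay the same as $H$ changes.} Write $f(F)=\sum_{e\in F}f_e$.
A sink is entered at most once, and collapses do not change which edges enter
it. So at every stage
\begin{equation}\label{eq:hit}
h_{\mu S}(\eps)=\mu(S)+f(\In(S)).
\end{equation}
Say that $f$ \emph{fits} $H$ if each non-sink node $v$ of $H$ has a function
$t_v=t_v(\eps)>0$ such that
\begin{align}
f(\Out(v))&=\mu(v)+f(\In(v)),\label{eq:cons}\\
f_e&=t_v\,\eps^{k_e}\,(c_e+o(1))\qquad\text{for all }e\in\Out(v).\label{eq:split}
\end{align}
Here $c_e$ and $k_e$ are the current values in $H$. After Step 1, $f$ fits $H$.
Indeed, every stay at $v$ ends in a departure, which is \eqref{eq:cons}. And if
$t_v$ is the expected number of steps spent at $v$, then $f_e=t_vp_e$, which is
\eqref{eq:split} by \eqref{eq:p}.

\begin{lemma}\label{lem:collapse}
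If $f$ fits $H$, then it still does after a pseudosink $P$ is collapsed.
\end{lemma}
\begin{proof}
Only the new node needs checking. Sum \eqref{eq:cons} over $P$. The internal
edges cancel, leaving
\begin{equation}\label{eq:cut}
f(\Out(P))=\mu(P)+f(\In(P)),
\end{equation}
which is \eqref{eq:cons} for the new node.

Put $T=\sum_{v\in P}t_v$ and $x_v=t_v/T$. Only $\eps$-edges leave $P$, so the
left side of \eqref{eq:cut} is $O(\eps T)$. Hence so is each of the nonnegative
terms on the right. Now divide \eqref{eq:cons} by $T$. The prior, the edges
entering $P$ and the $\eps$-edges with tails in $P$ contribute $O(\eps)$, and we
obtain
\[
x_v\sum_{e=(v,w)}c_e=\sum_{e=(u,v)}x_uc_e+o(1)\qquad(v\in P),
\]
with sums over the regular edges inside $P$. So every limit point of the
distribution $x$ satisfies \eqref{eq:balance}. By compactness, $x\to\pi$. For
$e=(v,w)\in\Out(P)$ it follows that
\[
f_e=\eps T\,x_v\,(c_e+o(1))=\eps TZ\,\Bigl(\frac{\pi_vc_e}{Z}+o(1)\Bigr).
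\]
This is \eqref{eq:split} for the new node, with $t_P=\eps TZ$.\qed
\end{proof}

\subsubsection{Dropping the Remaining $\eps$-Edges}

\begin{lemma}\label{lem:final}
Suppose that $f$ fits $H$ and that every node has a regular path to a sink. Then
$h_{\mu S}(\eps)$ converges to the probability that the regular chain of $H$,
started from $\mu$, hits $S$.
\end{lemma}
\begin{proof}
Let $Q$ be the transition matrix of the regular chain on the non-sink nodes, so
that $I-Q$ is invertible. Substituting \eqref{eq:split} into \eqref{eq:cons}
gives $t\,(I-Q+o(1))=\mu$ on these nodes. Hence $t\to\mu(I-Q)^{-1}$, the vector
of expected numbers of steps that the regular chain spends at them. By
\eqref{eq:split}, each $f_e$ converges to the expected number of traversals of
$e$ by the regular chain, which is zero for an $\eps$-edge. Now apply
\eqref{eq:hit}.\qed
\end{proof}

The search does not depend on $\mu$. So the three lemmas show that the regular
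chain of the final graph has all the required hitting probabilities, when each
profile is mapped to the node that contains it.

\subsection{Running Time of the Algorithm}

Each original node records the names of its current node and its group. When two
sets are united we rename the members of the smaller one, at a total cost of
$O(n\log n)$. Each group keeps linked lists of its nodes and its unscanned
regular edges, and a merge concatenates them.

A collapse of $P$ reads only the edges with tails in $P$, and every node of $P$
has such an edge. Each edge read is promoted or deleted, so all collapses
together read an edge at most twice. With Lemma~\ref{lem:search}, all work
outside the solver therefore takes time $O(m+n\log n)$.

Each stationary distribution is computed on edges that are then deleted. So the
edge counts $m_1,m_2,\dots$ of these calls sum to at most $m$, and the calls cost
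$O(\sum_jm_j^{1+\delta})=O(m^{1+\delta})$. Step 3 is one more call on at most $m$
edges. This proves Theorem~\ref{thm:main}.\qed

\begin{remark}
Distinct pseudosinks are disjoint, and their collapses commute. Hence all ways of
collapsing until no pseudosink remains perform the same collapses. Our linear
systems are thus those of \cite{HMPP}, and nothing is lost relative to that
paper, however the solver is charged.
\end{remark}

\section{Output Size and Accuracy}\label{sec:fine}

Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{A game with a large table}

\begin{proposition}\label{prop:table}
There are games without ties in which $|E|^{2-o(1)}$ of the numbers $h_{iS}$ are
positive.
\end{proposition}
\begin{proof}
Let $d$ players choose the bits of $x\in\{0,1\}^d$, and let one more choose
$a\in\{0,1,2\}$. With $|x|$ the number of ones, all players receive
\[
U(x,0)=-|x|,\qquad U(x,1)=1+|x|,\qquad U(x,2)=(-1)^{|x|}(d+2).
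\]
There are no ties, and $|E|=O(d2^d)$. Each $(y,2)$ with $|y|$ even is a strict
equilibrium, hence a sink. Every $(x,0)$ reaches it by improving moves through
$(\mathbf 0,0)$, $(\mathbf 0,1)$ and $(y,1)$. This gives $2^{2d-1}$ positive
entries.\qed
\end{proof}

\subsection{Inexact solves}

One might fear that the solver's errors multiply through nested collapses. They
do not, because each edge is promoted only once. We use two published results.

\paragraph{The solver} \cite[Theorem 2]{AJSS}, building on \cite{Cohen}. Let
$Q\ge0$ be a square matrix with spectral radius below one, and with at most $s$
rows and $s$ nonzero entries. Let $K$ bound the $\ell_1$ and $\ell_\infty$
operator norms of $(I-Q)^{-1}$. Given $K$, $b$ and $\rho\in(0,1/2)$, one can find
$y$ with $\|b-(I-Q)y\|_2\le\rho\|b\|_2$ in an expected
$s^{1+o(1)}\log^{O(1)}(K/\rho)$ operations. (The guarantee in \cite{AJSS} is
probabilistic; we check the residual and repeat if necessary.)

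\paragraph{The forest formulas} \cite[Chap.~6, \S3]{FW}. In a finite chain, let
$W$ be a set reachable from every state, with at most $n$ states outside it. The
probability of first entering $W$ at a given state, and the expected time to
reach $W$, are ratios of polynomials in the probabilities of the non-loop edges.
These polynomials have degree at most $n$ and nonnegative coefficients. So if the
edge probabilities change within a factor $\lambda\ge1$, these quantities change
within a factor $\lambda^{2n}$.

\begin{proposition}\label{prop:error}
In the regular chains of the exact run, let $\kappa\ge2$ bound the expected time
from any node of a collapsed pseudosink to any other, and the expected absorption
time from any node of the final graph. Given $\kappa$ and $\gamma\in(0,1)$,
either list in Theorem~\ref{thm:main} can be computed, with additive error
$\gamma$ in each entry, in an expected
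$|E|^{1+o(1)}\log^{O(1)}(\kappa/\gamma)$ arithmetic operations.
\end{proposition}
\begin{proof}
Put $\lambda=1+\gamma/(8n^2)$. Suppose that each collapse so far has used a vector
$\tilde\pi$ that is entrywise within a factor $\lambda$ of the stationary
distribution $\pi$ for the coefficients at hand. The sets collapsed do not depend
on the coefficients, and the coefficient of an $\eps$-edge $e=(v,w)$ is not used
until $e$ is promoted. So the run so far is an \emph{exact} run on a modified
input, in which each promoted edge has initial coefficient
$c_e\tilde\pi_v/\pi_v$. Realize both inputs as chains with edge probabilities
$c_e\eps^{k_e}/(1+C\eps)$, for one large constant $C$. By the forest formulas,
their hitting probabilities agree within a factor $\lambda^{2n}$ for every small
$\eps$, and hence in the limit.

The coefficient that an edge receives when $P$ is collapsed is itself a limit
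hitting probability. To see this, keep only the original nodes inside $P$, send
each edge of $\Out(P)$ to a sink of its own, and apply
Lemmas~\ref{lem:collapse} and~\ref{lem:final}. So all regular coefficients are
within a factor $\lambda^{2n}$ of those in the exact run. By the forest formulas
again, the expected times in the next chain given to the solver are at most
$\lambda^{4n^2}\kappa\le2\kappa$.

Suppose that this chain is a pseudosink $P$ with more than one node. Fix
$z\in P$, let $Q$ be the transition matrix on $P\setminus\{z\}$, and let $b$ list
the transition probabilities from $z$ to those nodes. The vector
$y=(\pi_v/\pi_z)_{v\ne z}$ solves $y(I-Q)=b$. The row sums of $(I-Q)^{-1}$ are
expected times to reach $z$, so we may take $K=2n\kappa$. Also
$y_v\ge\pi_v\ge1/(1+2\kappa)$, since $1/\pi_v$ is an expected return time. Hence
$\rho=(\gamma/(n\kappa))^{O(1)}$ gives $\tilde\pi$ within a factor $\lambda$,
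which continues the induction.

In the final chain, the same choices of $K$ and $\rho$ give additive error at most
$\gamma/2$. The modification of the input contributes at most
$\lambda^{2n}-1\le\gamma/2$. The sizes of all the systems sum to $O(m)$.\qed
\end{proof}

\section{Discussion and Open Questions}

Ties add little to the cost of computing the limit of a game. They require one
graph search, and stationary distributions on disjoint sets of edges. The proof
never needs to know how long the chain stays in a pseudosink, because all time
scales are absorbed in the functions $t_v$. Two questions remain.
\begin{itemize}
\item Can the dependence on $\kappa$ in Proposition~\ref{prop:error} be removed?
Hitting times in directed graphs can be exponentially large. The dependence comes
from the solver and is present even without ties, and neither \cite{HMPP} nor
this paper removes it.
\item Is there an equally short route to an almost linear bound when edges carry
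arbitrary powers of $\eps$, as in \cite{US}? An edge may then leave many nested
pseudosinks before it becomes regular, so its coefficient would have to be
updated implicitly.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AJSS} Ahmadinejad, A., Jambulapati, A., Saberi, A., Sidford, A.:
Perron-Frobenius theory in nearly linear time: Positive eigenvectors,
M-matrices, graph kernels, and other applications. In: SODA (2019).
arXiv:1810.02348

\bibitem{BL} Betz, V., Le Roux, S.: Multi-scale metastable dynamics and the
asymptotic stationary distribution of perturbed Markov chains. Stochastic
Process. Appl. \textbf{126} (2016). arXiv:1412.6979

\bibitem{BP} Biggar, O., Papadimitriou, C.: Sink equilibria and the attractors
of learning in games. arXiv:2502.07975 (2025)

\bibitem{BS} Biggar, O., Shames, I.: The replicator dynamic, chain components
and the response graph. In: ALT (2023). arXiv:2209.15230

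\bibitem{CKLMP} Chen, L., Kyng, R., Liu, Y.P., Meierhans, S., Probst Gutenberg,
M.: Almost-linear time algorithms for incremental graphs: Cycle detection, SCCs,
$s$-$t$ shortest path, and minimum-cost flow. In: STOC (2024)

\bibitem{Cohen} Cohen, M.B., Kelner, J., Peebles, J., Peng, R., Rao, A.B.,
Sidford, A., Vladu, A.: Almost-linear-time algorithms for Markov chains and new
spectral primitives for directed graphs. In: STOC (2017). arXiv:1611.00755

\bibitem{FW} Freidlin, M.I., Wentzell, A.D.: Random Perturbations of Dynamical
Systems, 3rd edn. Springer (2012)

\bibitem{Gabow} Gabow, H.N.: Path-based depth-first search for strong and
biconnected components. Inform. Process. Lett. \textbf{74}, 107--114 (2000)

\bibitem{GGST} Gabow, H.N., Galil, Z., Spencer, T., Tarjan, R.E.: Efficient
algorithms for finding minimum spanning trees in undirected and directed graphs.
Combinatorica \textbf{6}, 109--122 (1986)

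\bibitem{GC} Gan, T., Cameron, M.: A graph-algorithmic approach for the study of
metastability in Markov chains. J. Nonlinear Sci. \textbf{27} (2017).
arXiv:1607.00078

\bibitem{GMV} Goemans, M., Mirrokni, V., Vetta, A.: Sink equilibria and
convergence. In: FOCS (2005)

\bibitem{HMPP} Hakim, R., Milionis, J., Papadimitriou, C., Piliouras, G.: Swim
till you sink: Computing the limit of a game. In: SAGT, LNCS 15156, pp. 205--222
(2024). arXiv:2408.11146

\bibitem{HH} Hassin, R., Haviv, M.: Mean passage times and nearly uncoupled
Markov chains. SIAM J. Discrete Math. \textbf{5} (1992)

\bibitem{Meyer} Meyer, C.D.: Stochastic complementation, uncoupling Markov
chains, and the theory of nearly reducible systems. SIAM Review \textbf{31}
(1989)

\bibitem{MPPS} Milionis, J., Papadimitriou, C., Piliouras, G., Spendlove, K.: An
impossibility theorem in game dynamics. Proc. Natl. Acad. Sci. \textbf{120}
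(2023)

\bibitem{PP} Papadimitriou, C., Piliouras, G.: Game dynamics as the meaning of a
game. ACM SIGecom Exchanges \textbf{16}(2) (2019)

\bibitem{SA} Simon, H.A., Ando, A.: Aggregation of variables in dynamic systems.
Econometrica \textbf{29} (1961)

\bibitem{Tarjan} Tarjan, R.: Depth-first search and linear graph algorithms.
SIAM J. Comput. \textbf{1}(2) (1972)

\bibitem{US} Utke, M., Schmidt-Kraepelin, U.: Anonymous and copy-robust
delegations for liquid democracy. In: NeurIPS (2023). arXiv:2307.01174

\bibitem{WG} Wicks, J., Greenwald, A.: An algorithm for computing stochastically
stable distributions with applications to multiagent learning in repeated games.
In: UAI (2005). arXiv:1207.1424

\end{thebibliography}
\end{document}
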